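# Relaxation Alone Gives the Simultaneous Projections Method Polylogarithmic Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much the simultaneous projections method for linear inequalities in $n$ unknowns can be accelerated by the choice of its relaxation parameters. Given a bound $R$ on the distance from the starting point to the weighted least squares solutions, we construct a rule that produces an iterate with fixed point residual at most $\varepsilon\le R$ within $C_n\log_2^n(20R/\varepsilon)$ iterations. The constant is very large, but depends only on $n$. The system may be inconsistent, and the result holds for gradient descent on any smooth convex function that has a minimizer. The exponent $n$ is optimal among deterministic rules that observe only the averaged projection and the least squares function at the iterates, and that keep the iterates within a fixed multiple of $R$ from the starting point.

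## 1. INTRODUCTION

Cimmino's method [3], extended to inequalities by Censor and Elfving [2], moves the current point toward an average of its projections. The length of the move is governed by a relaxation parameter. De Pierro and Iusem [6] proved that, for parameters in a compact subinterval of $(0,2)$, the iterates converge to a weighted least squares solution even when the system is inconsistent. They closed with a conjecture on a rule from [2] whose parameter depends on the iterate and can exceed 2. We do not study that particular rule. We consider the question behind it: how fast can the method become if the parameter is chosen freely?

For equations, the reciprocals of the nonzero eigenvalues of the relevant matrix give termination in at most $n$ steps; this idea underlies Young's acceleration of Richardson's method [15]. For inequalities the matrix changes along the way. The classical sequential relaxation method can take exponentially many steps in the size of the data, even with two unknowns [7, 14].

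The simultaneous method is gradient descent on a smooth convex function, so results on long step sizes apply to it. The silver schedule of Altschuler and Parrilo [1] gives an error of order $t^{-1.2715\ldots}$ in function value after $t$ steps. Jeong and Hong [8] proved this optimal for predetermined steps, and an adaptive rule raises the exponent to $51/40$ [16]. These bounds are independent of the dimension, and they require a power of $1/\varepsilon$ iterations.

The closest earlier results obtain polylogarithmic bounds from additional structure. Kelner et al. [9] nest long and short steps for sums of well conditioned functions on orthogonal subspaces. Davis, Drusvyatskiy and Jiang [5] interlace short steps with Polyak steps near a minimizer with fourth order growth. Cutting plane methods need only $O(n\log(1/\varepsilon))$ evaluations to minimize any convex function [11], but they choose their evaluation points freely. A relaxation rule can only move along one line.

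We show that no additional structure is needed. In each fixed dimension $n$, given a bound on the initial distance, a rule that looks only at the directions of the past steps needs $O(\log^n(1/\varepsilon))$ iterations (Theorem 1). The bound does not depend on the number of inequalities, the weights or the conditioning. We also prove a lower bound of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^n$ for deterministic first order rules with bounded iterates (Theorem 2). Thus $n$ is the correct exponent for this class of rules. Arithmetic is exact throughout. The constants in the upper bound are far too large for practical use.

Geometrically, the rule shortens its steps while the directions stay close to a subspace, and takes a long step when a direction leaves it. If the steps have a large total variation in every direction, the region of better points must be small. The basic inequality for normalized steps is classical [13]. Comparing a trajectory with its own later points comes from the theory of self-contracted curves [4, 10]. The lower bound uses a resisting oracle in the sense of [11].

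## 2. THE ALGORITHM

Consider the system

$$\langle a^i,x\rangle\le b_i\qquad(1\le i\le r),\tag{1}$$

with $0\ne a^i\in\mathbb R^n$, and weights $\lambda_i>0$ with sum 1. Let $P_i$ be the orthogonal projection on the $i$th half space, and put

$$P=\sum_{i=1}^r\lambda_iP_i,\qquad f(x)=\frac12\sum_{i=1}^r\lambda_i\|P_ix-x\|^2 .$$

The method is

$$x^{t+1}=x^t+\alpha_t(Px^t-x^t).\tag{2}$$

We have $\nabla f=I-P$. The set $F$ of minimizers of $f$ is nonempty, and it is the solution set of (1) when (1) is consistent [6, Theorem 1 and Propositions 1, 2]. Since each $I-P_i$ is nonexpansive, $f$ has the following property, which is all that we use until Corollary 1.

**(H)** *$f:\mathbb R^n\to\mathbb R$ is convex and differentiable, $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|$ for all $x,y$, and the set $F$ of minimizers is nonempty.*

Write $g^t=\nabla f(x^t)$. If $g^t=0$ the method stops. Otherwise put $u^t=g^t/\|g^t\|$. A *step of length* $s_t>0$ is

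$$x^{t+1}=x^t-s_tu^t,$$

which is (2) with $\alpha_t=s_t/\|g^t\|$.

For a finite set $I$ of consecutive steps, a subspace $V$ and a vector $w$, define

$$\ell(I)=\sum_{t\in I}s_t,\qquad q(I)=\sum_{t\in I}s_t^2,$$

$$d_V(I)=\sum_{t\in I}s_t\operatorname{dist}(u^t,V),\qquad v_I(w)=\sum_{t\in I}s_t|\langle u^t,w\rangle| .$$

We call $d_V$ the *drift* from $V$.

Next we fix some constants. Let $p_0=0$, $\theta_0=1$, $m_0=40$. For $k\ge1$, choose an integer $m_k\ge2m_{k-1}$ such that

$$\Big(1+\frac{\theta_{k-1}}{100m^2}\Big)^{m^3-m^2/\theta_{k-1}}>\big(1+2m^{3+p_{k-1}}\big)^k\qquad\text{for all }m\ge m_k.\tag{3}$$

This is possible because the left side grows exponentially in $m$ and the right side polynomially. Then set

$$\theta_k=\frac1{40\,m_k^{3+p_{k-1}}},\qquad p_k=5p_{k-1}+16 .$$

The step lengths are chosen by two procedures that call each other. In both, $V$ is a subspace of dimension $k$, $\rho>0$, and $m\ge m_k$ is an integer.

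**SPREAD$(V,\rho,m)$**, for $k\ge1$. Repeat the following $m^3$ times. Let $I$ be the set of steps made so far in this call. Choose a unit vector $e\in V$ minimizing $v_I(e)$, and call EXIT$(V\cap e^\perp,2\rho,m)$.

**EXIT$(V,\rho,m)$**. Put $h=\rho/m^2$. If $k=0$, make one step of length $h$ and return. Otherwise put $\rho_j=2^{-j}\rho$ and perform the following *phases* for $j=0,1,2,\dots$

- **(a)** If $\rho_j>h$, phase $j$ is SPREAD$(V,\rho_j,m^5)$. As soon as a step brings the drift $d_V$ of the present call of EXIT to at least $\theta_kh$, abandon the phase and return.
- **(b)** If $\rho_j\le h$, phase $j$ is SPREAD$(V,\rho_j,m_k)$. Before each of its steps, test whether $\operatorname{dist}(u^t,V)\ge\theta_k$. If so, abandon the phase, make one step of length $h$, and return.

Abandoning a phase abandons all calls inside it. If the test in (b) succeeds in several nested calls, the outermost one acts. Its step of length $h$ is not part of the abandoned phase.

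**ALGORITHM.** Take $x^0\in\mathbb R^n$ and $R>0$ with $R\ge\operatorname{dist}(x^0,F)$. Call EXIT$(\mathbb R^n,R,m_n)$.

The outermost call never returns, since the drift from $\mathbb R^n$ is zero. Each step uses one evaluation of $P$. No function values and no target accuracy are needed.

## 3. AUXILIARY RESULTS

A call may be abandoned, or may go on forever. By a *run* of a call we mean any finite initial part of the sequence of its steps.

A point $z$ is an *anchor* for a set $I$ of consecutive steps if $f(z)\le f(x^t)$ for all $t\in I$. Every minimizer is an anchor. So is an iterate $x^t$, $t\in I$, with the least value of $f$.

**LEMMA 1.** *Let $I$ lead from $x$ to $x'$, and let $y,z$ be anchors for $I$. Then*

$$\|x'-z\|^2\le\|x-z\|^2+q(I),\tag{4}$$

$$v_I(y-z)\le\big\|x-\tfrac12(y+z)\big\|^2+q(I).\tag{5}$$

*Proof.* For any point $c$,

$$\|x'-c\|^2=\|x-c\|^2-2\sum_{t\in I}s_t\langle u^t,x^t-c\rangle+q(I).$$

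By convexity, $\langle u^t,x^t-y\rangle$ and $\langle u^t,x^t-z\rangle$ are nonnegative. Taking $c=z$ gives (4). For $c=\frac12(y+z)$, the number $2\langle u^t,x^t-c\rangle$ is the sum of these two quantities. It is therefore at least the absolute value of their difference, which is $|\langle u^t,y-z\rangle|$. This gives (5). ∎

**LEMMA 2.** *Let $\dim V=k$ and $m\ge m_k$.*

*(i) Every run of SPREAD$(V,\rho,m)$ has $q\le8\rho^2/m\le\rho^2/5$ and $\ell\le2m^{3+p_{k-1}}\rho$.*

*(ii) Every run of EXIT$(V,\rho,m)$ has $q\le2h^2$ and $\ell\le m^{p_k}\rho$. If the call returns, its drift satisfies $d_V\ge\theta_kh$.*

*(iii) Let $k\ge1$, and delete the last step of a run of EXIT$(V,\rho,m)$. All remaining steps belong to phases, and those in phase $j$ have $d_V\le\rho_j/20$.*

*Proof.* We use induction on $k$. For $k=0$, (ii) is immediate. Statement (i) in dimension $k$ follows by adding the bounds (ii) for $m^3$ calls in dimension $k-1$.

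For (ii), sum over the phases of types (a) and (b) and the possible final step:

$$q\le\frac43\cdot\frac{8\rho^2}{m^5}+\frac43\cdot\frac{8h^2}{m_k}+h^2\le\Big(\frac4{15}+\frac4{15}+1\Big)h^2\le2h^2 .$$

Since $m_k\le m^5$, we also have

$$\ell\le4m^{5(3+p_{k-1})}\rho+h\le m^{p_k}\rho .$$

Either way of returning gives $d_V\ge\theta_kh$.

For (iii), in a phase of type (a) the drift before the last step is less than $\theta_kh<\rho_j/20$. In a phase of type (b), every step has $\operatorname{dist}(u^t,V)<\theta_k$. By (i), its drift is at most $\theta_k\cdot2m_k^{3+p_{k-1}}\rho_j=\rho_j/20$. ∎

The next lemma shows that SPREAD moves a great deal in every direction of $V$, unless it drifts away from $V$.

**LEMMA 3.** *Let $I$ be the set of steps of a completed call of SPREAD$(V,\rho,m)$. If $d_V(I)\le\rho$, then*

$$v_I(w)\ge99\rho\|w\|\qquad\text{for all }w\in V.$$

*Proof.* Let $\Pi$ be the orthogonal projection on $V$. For an initial part $I'$ of $I$, consider the convex body

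$$Z(I')=\{w\in V:\|w\|\le\rho\}+\sum_{t\in I'}[-s_t\Pi u^t,\;s_t\Pi u^t].$$

Its support function at a unit vector $e\in V$ is $\rho+v_{I'}(e)$.

Suppose a centrally symmetric convex body has support value $H$ at $e$, and we add a segment $[-c,c]$ with $\langle c,e\rangle\ne0$. Each chord parallel to $c$ has length at most $2H\|c\|/|\langle c,e\rangle|$, and is lengthened by $2\|c\|$. Hence the volume is multiplied by at least $(H+|\langle c,e\rangle|)/H$. This also holds when $\langle c,e\rangle=0$. Applying it to each step, we get, for initial parts $I'\subset I''$,

$$\frac{\operatorname{vol}Z(I'')}{\operatorname{vol}Z(I')}\ge\frac{\rho+v_{I''}(e)}{\rho+v_{I'}(e)},\tag{6}$$

where volume is taken in $V$.

Assume the conclusion is false. Then each of the $m^3$ chosen vectors $e$ has $v_{I'}(e)<99\rho$ at the time it is chosen. Put $\gamma=\theta_{k-1}\rho/m^2$. By Lemma 2(ii), the corresponding call of EXIT has drift at least $2\gamma$ from $V\cap e^\perp$. Moreover,

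$$\operatorname{dist}(u,V\cap e^\perp)\le\operatorname{dist}(u,V)+|\langle u,e\rangle| .$$

At most $\rho/\gamma=m^2/\theta_{k-1}$ of the calls have $d_V>\gamma$. Each of the others increases $v_{I'}(e)$ by at least $\gamma$. By (6), it multiplies the volume by at least $1+\gamma/(100\rho)$.

So $\operatorname{vol}Z(I)/\operatorname{vol}Z(\varnothing)$ is at least the left side of (3). On the other hand, $Z(I)$ lies in the ball of radius $\rho+\ell(I)$. By Lemma 2(i), the ratio is at most the right side of (3), a contradiction. ∎

We now show that each completed phase halves the distance to an anchor. The anchor may change from one phase to the next, and it need not be a minimizer.

**LEMMA 4.** *Let $k\ge1$. Delete the last step of a run of EXIT$(V,\rho,m)$, and suppose some steps remain. Divide them into phases $I_0,\dots,I_J$, where $I_J$ is nonempty and possibly incomplete. Suppose these steps have an anchor within distance $\rho$ of their starting point. Then:*

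*(i) For each $j\le J$, the set $I_j\cup\dots\cup I_J$ has an anchor $z^j$ within distance $\rho_j$ of its starting point. All its iterates lie within distance $2\rho_j$ of $z^j$.*

*(ii) For $j<J$ and $t\in I_j$, we have $\|g^t\|<5\rho_j$.*

*Proof.* By Lemma 2(i), $q(I_j\cup\dots\cup I_J)\le\frac4{15}\rho_j^2$. So the second assertion of (i) follows from the first and (4).

We prove the first assertion by induction on $j$. It holds for $j=0$. Assume it for some $j<J$, and let $I_j$ lead from $x$ to $x'$. Choose

- $y$ minimizing $f$ among the points $x^t$ with $t\in I_j$;
- $z$ minimizing $f$ among the points $x^t$ with $t\in I_j\cup\dots\cup I_J$.

Both are anchors for $I_j$. Both lie within $2\rho_j$ of $z^j$, and hence within $3\rho_j$ of $x$. By (5),

$$v_{I_j}(y-z)\le9\rho_j^2+\rho_j^2/5 .$$

Write $y-z=w+w'$ with $w\in V$ and $w'\perp V$. Since $y$ and $z$ are iterates, Lemma 2(iii) gives

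$$\|w'\|\le\sum_{i\ge j}\rho_i/20\le\rho_j/10,\qquad v_{I_j}(w')\le d_V(I_j)\|w'\|\le\rho_j^2/200 .$$

Phase $j$ is complete, so Lemma 3 applies:

$$99\rho_j\|w\|\le v_{I_j}(w)\le v_{I_j}(y-z)+v_{I_j}(w')<9.9\rho_j^2 .$$

Thus $\|w\|\le\rho_j/10$, and $\|y-z\|^2\le\rho_j^2/50$. Apply (4) to the steps from $y$ to $x'$:

$$\|x'-z\|^2\le\rho_j^2/50+\rho_j^2/5<\rho_{j+1}^2 .$$

Since $z$ is an anchor for all later phases, we can take $z^{j+1}=z$. This proves (i).

For (ii), Lemma 3 gives $\ell(I_j)\ge99\rho_j$. By (i), the iterates of $I_j$ are at mutual distances at most $4\rho_j$. So for $t\in I_j$,

$$\sum_{t'\in I_j}s_{t'}\langle u^{t'},u^t\rangle=\langle x-x',u^t\rangle\le4\rho_j .$$

Hence some $t'\in I_j$ has $\langle u^{t'},u^t\rangle\le\frac12$. The angle between $g^t$ and $g^{t'}$ is then at least $\pi/3$. Using (H),

$$\tfrac{\sqrt3}2\|g^t\|\le\|g^t-g^{t'}\|\le\|x^t-x^{t'}\|\le4\rho_j ,$$

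which gives (ii). ∎

## 4. CONVERGENCE RESULTS

Fix $\varepsilon>0$ and put $\Lambda(\rho)=\max\{1,\log_2(20\rho/\varepsilon)\}$. Note that $\Lambda(2\rho)\le2\Lambda(\rho)$.

**PROPOSITION 1.** *Let $I$ be a run of EXIT$(V,\rho,m)$, with $\dim V=k$. Suppose that $I$ has an anchor within distance $\rho$ of its starting point, and that $\|g^t\|>\varepsilon$ for all $t\in I$. Then*

$$|I|\le m^{p_k}\Lambda(\rho)^k .$$

*Proof.* The assertion is clear if $k=0$ or $|I|\le1$. Otherwise use induction on $k$, with the notation of Lemma 4.

If $J\ge1$, Lemma 4(ii) gives $\varepsilon<5\rho_{J-1}=10\rho\,2^{-J}$. So in all cases the number of phases satisfies $J+1\le\Lambda(\rho)$.

Phase $j$ consists of at most $m^{15}$ runs of calls EXIT$(V',2\rho_j,m')$, with $\dim V'=k-1$ and $m'\le m^5$. By Lemma 4(i), each of these runs has the anchor $z^j$ within distance $2\rho_j$ of its starting point. The induction hypothesis gives

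$$|I|\le1+\Lambda(\rho)\,m^{15}\,m^{5p_{k-1}}\big(2\Lambda(\rho)\big)^{k-1}\le2^km^{15+5p_{k-1}}\Lambda(\rho)^k .$$

Since $m\ge m_k\ge2^k$, the result follows. ∎

**THEOREM 1.** *Assume (H) and $\operatorname{dist}(x^0,F)\le R$, and put $C_n=m_n^{p_n}$. The algorithm has the following properties.*

*(i) For every $0<\varepsilon\le R$ there is an index*

$$t\le C_n\log_2^n(20R/\varepsilon)$$

*with $\|g^t\|\le\varepsilon$ and $f(x^t)-\min f\le2R\varepsilon$.*

*(ii) All iterates satisfy $\|x^t-x^0\|\le3R$, and they converge to a point of $F$.*

*Proof.* Let $z$ be the point of $F$ nearest to $x^0$. It is an anchor for every run. Proposition 1 with $V=\mathbb R^n$ gives an index $t$ in the stated range with $\|g^t\|\le\varepsilon$.

By Lemma 2(ii), $\sum_ts_t^2\le R^2$. So (4) gives $\|x^t-z\|\le2R$ for all $t$. This proves the bound in (ii), and also

$$f(x^t)-f(z)\le\langle g^t,x^t-z\rangle\le2R\|g^t\| .$$

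It remains to prove convergence when the method does not stop. By (i), the gradients tend to zero along a subsequence. The bounded sequence $\{x^t\}$ therefore has a cluster point $\bar z\in F$. For $t\ge t'$, (4) gives

$$\|x^t-\bar z\|^2\le\|x^{t'}-\bar z\|^2+\sum_{i\ge t'}s_i^2 .$$

The right side can be made arbitrarily small by the choice of $t'$. ∎

The rule uses only the directions $u^t$. So if $\nabla f$ has an unknown Lipschitz constant $L$, the same iterates satisfy (i) with both error bounds multiplied by $L$.

**COROLLARY 1.** *For every system (1), consistent or not, all weights, and every $R\ge\operatorname{dist}(x^0,F)$, the algorithm chooses parameters $\alpha_t>0$ in (2) so that the iterates converge to a weighted least squares solution, and*

$$\min_{t\le N}\|Px^t-x^t\|\le20R\cdot2^{-(N/C_n)^{1/n}}\qquad\text{for all }N.$$

*The same holds for arbitrary nonempty closed convex sets in place of half spaces, provided $F\ne\varnothing$.*

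*Proof.* Property (H) holds in both cases. Apply Theorem 1 with $\varepsilon$ equal to the right side. If that number exceeds $R$, use $\|g^0\|\le R$. ∎

**COROLLARY 2.** *Fix $n$. For rational systems with rational weights, the method (2) with these parameters decides consistency in a number of iterations polynomial in the binary size of the data.*

*Proof.* Let $S$ be the set of inequalities violated at some minimizer. Consider the points satisfying

$$\sum_{i\in S}\lambda_i\frac{\langle a^i,x\rangle-b_i}{\|a^i\|^2}\,a^i=0,\qquad\langle a^i,x\rangle\ge b_i\ \ (i\in S),\qquad\langle a^i,x\rangle\le b_i\ \ (i\notin S).$$

They form a nonempty rational polyhedron contained in $F$. This polyhedron has a rational point of polynomial size [12, Chapter 10]. Hence there is a polynomial $K$ in the size of the data such that $\operatorname{dist}(0,F)\le2^K$, and $\min f$ is either $0$ or at least $2^{-K}$.

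Take $x^0=0$, $R=2^K$ and $\varepsilon=2^{-2K-2}$. Within $C_n(3K+7)^n$ iterations we reach a point with $\|g^t\|\le\varepsilon$. There $f(x^t)-\min f\le2^{-K-1}$. The system is consistent exactly when $f(x^t)<2^{-K}$. ∎

If $\varepsilon$ is given, $R$ need not be known. For $i=0,1,\dots$, restart the algorithm at the current point with $R_i=2^{2^i}\varepsilon$, allow the number of steps in Theorem 1(i), and stop when $\|g^t\|\le\varepsilon$. By (4) and Lemma 2(ii), the attempts before the $i$th increase the squared distance to $F$ by at most $R_i^2/3$. The $i$th attempt therefore succeeds once $R_i\ge2\operatorname{dist}(x^0,F)$. The total number of steps is $O(\log^n(2+\operatorname{dist}(x^0,F)/\varepsilon))$, with a constant depending on $n$.

## 5. THE CASE OF AN ARBITRARY RELAXATION RULE

By a *first order rule* we mean a deterministic choice of $\alpha_t\in\mathbb R$ in (2) as a function of $n,R,\varepsilon$ and the values $x^s,Px^s,f(x^s)$ for $s\le t$. The rule is *$B$-bounded* if $\|x^t-x^0\|\le BR$ for all $t$, on every system with $\operatorname{dist}(x^0,F)\le R$. Our algorithm is a 3-bounded first order rule.

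**THEOREM 2.** *For each $n$ there is $c_n>0$ with the following property. Let $B\ge1$, and let $\varepsilon$ be sufficiently small in terms of $n$ and $B$. For every $B$-bounded first order rule, with $x^0=0$ and $R=1$, there are a system (1) in $\mathbb R^n$ and weights such that $\operatorname{dist}(x^0,F)\le1$ and*

$$\|Px^t-x^t\|>\varepsilon\qquad\text{for all }t\le c_n\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^n .$$

Since $f(x)-\min f\ge\frac12\|\nabla f(x)\|^2$, a bound of the same order holds for accuracy in function value.

We build the system while the rule runs. Let $m$ be an integer, large in terms of $n$ and $B$, and put

$$T=m^n-1,\qquad\eta=\frac1{16nT},\qquad\Gamma=\frac3{\eta^3},\qquad\nu=\Gamma^{-2m-1},$$

$$\delta_k=\nu^{(n+1)(3^n-3^{n-k})}\quad(1\le k\le n),\qquad\sigma_k=\delta_n\nu^{n-k}\quad(0\le k\le n).$$

The $\delta_k$ decrease, $\delta_1\le\nu$, and

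$$\delta_k^3/\delta_{k-1}=\nu^2\sigma_0^2\qquad(2\le k\le n).\tag{7}$$

We use the coordinates $\xi=Dx$, where $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$, and write $\xi^t=Dx^t$. Let $\pi_k$ be the projection on the coordinates $k,\dots,n$, with $\pi_{n+1}=0$.

The spline

$$\beta(y)=(y+1)_+^2-3y_+^2+3(y-1)_+^2-(y-2)_+^2$$

is continuously differentiable and vanishes outside $[-1,2]$. It satisfies $\beta'(0)=2$ and $|\beta'|\le2$, and $\beta'$ has Lipschitz constant 4.

Start with $\Phi(\xi)=1+\frac12\|\xi\|^2$. At each time $t=0,\dots,T-1$, we add to $\Phi$ at most one term of each *level* $k=1,\dots,n$. We then give the rule the value and gradient of $\Phi(Dx)$ at $x^t$.

To define the terms, let $G_k$ be $\xi_k$ plus the $k$th partial derivatives of the terms of level $k$ added so far. Put

$$d=d_k^t=\min\Big\{\sigma_k,\ \min_{s<t}\|\pi_k(\xi^t-\xi^s)\|\Big\}.$$

If $d=0$, add nothing. Otherwise choose a unit vector $e$ in the range of $\pi_k$ such that

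$$|e_k|\ge\eta,\qquad|\langle e,\xi^t-\xi^s\rangle|\ge\eta d\quad(s<t).$$

Such a vector exists. A uniformly random unit vector violates each of these conditions with probability at most $\eta\sqrt n$, and there are at most $T$ conditions. With $w=\eta d/2$, add the term

$$\pm\,\eta w^2\,\beta\big(\langle e,\xi-\xi^t\rangle/w\big).\tag{8}$$

This term and its gradient vanish at all earlier points $\xi^s$, so earlier answers remain valid. Its $k$th partial derivative at $\xi^t$ is $\pm\eta^2d\,e_k$. Choose the sign so that this derivative does not oppose the previous value of $G_k(\xi^t)$. The final function then satisfies

$$|G_k(\xi^t)|\ge\eta^3d_k^t\qquad(0\le t<T,\ 1\le k\le n).\tag{9}$$

The term (8) depends only on $\pi_k\xi$. Its gradient has norm at most $\eta^2\sigma_k$ and Lipschitz constant $4\eta$. There are at most $T$ terms of each level. Consequently,

$$|G_k(\xi)-G_k(\xi')|\le2\|\pi_k(\xi-\xi')\|,\qquad|\partial_k\Phi-G_k|\le\sigma_{k-1},\qquad\|\nabla\Phi(\xi)-\xi\|\le\delta_n.\tag{10}$$

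**LEMMA 5.** *At every stage, $\Phi(Dx)$ agrees on a neighborhood of the ball $\|x\|\le B$ with the function $f$ of a system (1) having $\operatorname{dist}(0,F)\le1$. All the iterates $x^0,\dots,x^{T-1}$ lie in this ball.*

*Proof.* Suppose the iterates used so far lie in the ball. Each term (8) is a combination of four functions $y_+^2$, with coefficients $\pm\eta(1,-3,3,-1)$. Here each $y$ has the form $\langle e,\xi\rangle-y_0$, with $|y_0|\le\nu(B+1)\le1$.

Replace each negative summand $-cy_+^2$ by $c(-y)_+^2-cy^2$. Then $\Phi$ is a positive combination of squared positive parts, with total coefficient at most $8\eta nT=\frac12$, plus the quadratic

$$Q(\xi)=1+\tfrac12\|\xi\|^2-\sum c\,y^2,\qquad\text{where }\sum c\le\tfrac14 .$$

Since $y^2\le2\|\xi\|^2+2$, we have $Q\ge\frac12$. The Hessian of $Q$ lies between $\frac12I$ and $I$. So $Q$ is a positive constant plus half the sum of $n$ squares of nonconstant affine functions. The identities

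$$y^2+c^2=\tfrac12(y+c)^2+\tfrac12(y-c)^2,\qquad y^2=y_+^2+(-y)_+^2$$

now give a representation

$$\Phi(Dx)=\frac12\sum_i\big(\langle a^i,x\rangle-b_i\big)_+^2,\qquad\sum_i\|a^i\|^2\le(2n+1)\nu^2<1 .$$

Take $\lambda_i=\|a^i\|^2$, and give the remaining weight to the inequality $x_1\le B+1$. The resulting $f$ equals $\Phi(Dx)$ wherever $x_1\le B+1$.

By (10), the minimizer $\xi^*$ of $\Phi$ has norm at most $\delta_n$. Thus $D^{-1}\xi^*$ has norm at most 1, and it minimizes $f$. This system reproduces all answers given so far. Since the rule is $B$-bounded, its next iterate lies in the ball. The lemma follows by induction. ∎

From now on $\Phi$ is the final function, and all times lie in $\{0,\dots,T-1\}$. Call $t$ *$k$-balanced* if

$$|\partial_j\Phi(\xi^t)|\le\sigma_0\qquad\text{for all }j\le k.$$

Every time is 0-balanced. The next lemma says that the coordinates $k,\dots,n$ can move appreciably only when the earlier ones are balanced.

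**LEMMA 6.** *If $t<T-1$ is not $(k-1)$-balanced, then $\|\pi_k(\xi^{t+1}-\xi^t)\|\le\sigma_0$.*

*Proof.* Some $j<k$ has $|\partial_j\Phi(\xi^t)|>\sigma_0$. The $j$th coordinate of $x$ changes by $\alpha_t\delta_j\partial_j\Phi(\xi^t)$, which has absolute value at most $2B$. So $|\alpha_t|\le2B/(\delta_j\sigma_0)$.

For $i\ge k$, (10) gives $|\partial_i\Phi(\xi^t)|\le(B+1)\delta_i$. Using $\delta_j\ge\delta_{i-1}$ and (7),

$$|\xi_i^{t+1}-\xi_i^t|=|\alpha_t|\,\delta_i^2\,|\partial_i\Phi(\xi^t)|\le\frac{2B(B+1)\delta_i^3}{\delta_{i-1}\sigma_0}=2B(B+1)\nu^2\sigma_0 .$$

This is at most $\sigma_0/n$ for large $m$. ∎

**LEMMA 7.** *If $t$ is $k$-balanced, there are at least $m^k$ times $s\le t$ with*

$$\|\pi_{k+1}(\xi^s-\xi^t)\|\le2T\sigma_k .$$

*Proof.* For $k=0$, take $s=t$. Let $k\ge1$, assume the result for $k-1$, and write $G(s)=|G_k(\xi^s)|$. By (10), $G(t)\le2\sigma_{k-1}$.

Suppose $G(s)<\eta^3\sigma_k$. Then (9) gives $d_k^s<\sigma_k$. So there is $s'<s$ with

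$$\|\pi_k(\xi^s-\xi^{s'})\|=d_k^s\le G(s)/\eta^3<\sigma_k .$$

By (10), $G(s')\le\Gamma G(s)$. Starting from $t$, repeat this construction. Since the times decrease, we obtain a finite chain that ends at a time with

$$G\ge\eta^3\sigma_k>\Gamma^{2m}\sigma_{k-1}.$$

Every member $s$ of the chain satisfies $\|\pi_k(\xi^s-\xi^t)\|\le T\sigma_k$.

For $1\le i\le m$, let $t_i$ be the first member of the chain with $G>\Gamma^{2i}\sigma_{k-1}$. Then $G(t_i)\le\Gamma^{2i+1}\sigma_{k-1}$. These values differ pairwise by at least $\Gamma^3\sigma_{k-1}$, so (10) gives

$$\|\pi_k(\xi^{t_i}-\xi^{t_{i'}})\|\ge\tfrac12\Gamma^3\sigma_{k-1}>6T\sigma_{k-1}\qquad(i\ne i').\tag{11}$$

Let $t_i'$ be the first $(k-1)$-balanced time that is not earlier than $t_i$. It exists and is at most $t$, because $t$ is $(k-1)$-balanced. By Lemma 6,

$$\|\pi_k(\xi^{t_i'}-\xi^{t_i})\|\le T\sigma_0 .$$

The induction hypothesis at $t_i'$ therefore provides $m^{k-1}$ times $s\le t$ with

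$$\|\pi_k(\xi^s-\xi^{t_i})\|\le3T\sigma_{k-1}.$$

By (11), these $m$ sets of times are disjoint. Each of their members satisfies

$$\|\pi_k(\xi^s-\xi^t)\|\le3T\sigma_{k-1}+T\sigma_k\le2T\sigma_k .$$

The same bound holds with $\pi_{k+1}$ in place of $\pi_k$. ∎

*Proof of Theorem 2.* There are only $T<m^n$ times. By Lemma 7, none of them is $n$-balanced. Hence, on the system of Lemma 5,

$$\|Px^t-x^t\|=\|D\nabla\Phi(\xi^t)\|>\delta_n\sigma_0\qquad(0\le t<T).$$

By the choice of the constants, $\log(1/(\delta_n\sigma_0))\le A_nm\log m$, where $A_n$ depends only on $n$. Given a sufficiently small $\varepsilon$, take the largest $m$ with $A_nm\log m\le\log(1/\varepsilon)$. Then $\delta_n\sigma_0\ge\varepsilon$, and $m$ is at least a constant depending on $n$ times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Since $T=m^n-1$, the theorem follows. ∎

Theorems 1 and 2 show that, for fixed $n$ and $B\ge3$, the best $B$-bounded first order rule needs $(\log(R/\varepsilon))^{n+o(1)}$ iterations in the worst case as $\varepsilon/R\to0$. A factor $(\log\log(R/\varepsilon))^n$ remains between the two bounds. The lower bound says nothing about randomized rules, rules with unbounded excursions, or rules that inspect the individual inequalities. Our constant $C_n$ grows at least doubly exponentially, and we do not know how much of this growth is necessary.
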